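# SHORT PROOFS FOR PROXIMAL-TYPE ALGORITHMS IN $p$-UNIFORMLY CONVEX METRIC SPACES, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu, Ugwunnadi, Mewomo, Khan and Abbas stated four strong convergence theorems for proximal-type algorithms in complete $p$-uniformly convex metric spaces. We derive three of them, at full strength, from one midpoint argument. They concern the alternating proximal algorithm for uniformly convex functions on bounded spaces, and the Halpern-type algorithm for one or finitely many convex functions on spaces with parameter $c\ge2$. The remaining theorem, on the backward-backward algorithm, is false as stated. We replace it by a sharp result: on a bounded space with at least two points, that algorithm solves the split minimization problem for all pairs of proper, lower semicontinuous, uniformly convex functions if and only if its step sizes tend to infinity. The proofs are self-contained and use no asymptotic centers, $\Delta$-convergence or fixed point theory.

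*Key words and phrases.* Split minimization, proximal point algorithm, Halpern iteration, uniform convexity, penalization.

*2020 Mathematics Subject Classification.* 47J25; 65K10; 90C25.

## 1. INTRODUCTION

Let $1<p<\infty$. Following Naor and Silberman [17], a geodesic space $(X,d)$ is *$p$-uniformly convex with parameter $c>0$* if

$$
d(v,(1-t)x\oplus ty)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2\,t(1-t)\,d(x,y)^p \tag{1.1}
$$

for all $x,y,v\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point at distance $t\,d(x,y)$ from $x$ on the geodesic from $x$ to $y$. The case $p=c=2$ is that of CAT(0) spaces. If $X$ is complete and $f:X\to(-\infty,\infty]$ is proper, convex and lower semicontinuous (lsc), its *resolvent* with step size $\mu>0$ is

$$
J^f_\mu x=\operatorname*{argmin}_{v\in X}\Big(f(v)+\frac{d(v,x)^p}{p\mu^{p-1}}\Big). \tag{1.2}
$$

Iterating resolvents gives the Proximal Point Algorithm (PPA) of Martinet [16] and Rockafellar [18]. Bačák [4] carried it to complete CAT(0) spaces, and Choi and Ji [7] to bounded $p$-uniformly convex spaces. A strongly convergent Halpern-type variant was introduced in Hilbert spaces by Kamimura and Takahashi [10] and Xu [21]. Kimura and Kohsaka [12] studied it in complete CAT(0) spaces. Aoyama and Toyoda [1] in Banach spaces, and Sipoş [19] in complete CAT(0) spaces, treated step sizes that are only bounded away from zero. For sequences of strongly quasi-nonexpansive mappings, see Khatibzadeh and Mohebbi [11].

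Izuchukwu, Ugwunnadi, Mewomo, Khan and Abbas [9] considered the Split Minimization Problem (SMP)

$$
\text{minimize }\ \Psi(x,y)=f(x)+g(y)\ \text{ over }X\times Y, \tag{1.3}
$$

and stated the following result for the Alternating Proximal Algorithm (APA).

**Theorem 1.1** ([9, Theorem 3.6]). *Let $X,Y$ be bounded complete $p$-uniformly convex spaces, and let $f,g$ be proper, lsc and uniformly convex. If*

$$
\lim_{n\to\infty}\frac{n}{\sum_{i=1}^n\mu_i^{p-1}}=0, \tag{1.4}
$$

*then the APA (3.2) converges to a solution of (1.3).*

They make the same assertion for the Backward-Backward Algorithm (BBA) when $Y=X$ [9, Theorem 3.3]. They also give two theorems on the Halpern-type PPA when $c\ge2$ [9, Theorems 3.13 and 3.15]. We treat all four results.

| Result of [9] | Treated in | Outcome |
|---|---|---|
| Theorem 3.3 (BBA) | Theorem 3.1, Section 4 | False under (1.4). The exact condition is $\mu_n\to\infty$. |
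| Theorem 3.6 (APA) | Theorem 3.3 | Proved, with (1.4) weakened to $\sup\mu_n=\infty$. |
| Theorem 3.13 (Halpern, one function) | Theorem 3.6 | Both parts proved. |
| Theorem 3.15 (Halpern, finite family) | Theorem 3.7 | Proved, with $\mu_n\to\infty$ weakened to $\inf\mu_n>0$. |

For the SMP, a single long step already almost minimizes the function. This removes the summed resolvent estimates and the product-space geometry used in [9].

For the Halpern-type PPA with anchor $u$, the proof in [9] passes through a two-parameter resolvent inequality, asymptotic centers and $\Delta$-convergent subsequences. The proof in [19], which covers more general mappings, uses a Browder-type convergence theorem, quasilinearization and Maingé's subsequence lemma [15]. We need none of these. The two negative terms in the basic estimate combine into a penalized function $d(u,\cdot)^2+kF$, where $F\ge0$ vanishes exactly on the solution set. We bound this function below by its infimum, which tends to the squared distance from $u$ to that set.

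The ingredients are classical. The midpoint argument is the usual existence proof for minimizers (see Sturm [20]), and the convergence of penalized minima is Tikhonov's selection principle (see Attouch [3]). The idea that approximate solution sets can replace weak compactness in such proofs appears in Kohlenbach [13] and in Ferreira, Leuştean and Pinto [8]. Our contribution is the short derivation and the correction for the BBA.

Section 2 contains the elementary facts about the space and the resolvent. Section 3 treats the BBA, the APA and the Halpern-type PPA in turn. Section 4 gives a numerical counterexample to [9, Theorem 3.3].

## 2. PRELIMINARIES

Throughout, $X$ and $Y$ are complete $p$-uniformly convex spaces with $1<p<\infty$ and $c>0$. We write $\operatorname{mid}(x,y)=\frac12x\oplus\frac12y$.

### 2.1. Geometry of the space

The hypothesis $c\ge2$ leaves only CAT(0) spaces. Bounds on $c$ in terms of $p$ are known (see Kuwae [14]), as is the convexity of a CAT(0) metric. We include the proofs.

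**Lemma 2.1.** *If $c\ge2$ and $X$ has at least two points, then $p=c=2$. In that case*

$$
d(\operatorname{mid}(x,y),\operatorname{mid}(x',y'))\le\tfrac12d(x,x')+\tfrac12d(y,y')\qquad(x,y,x',y'\in X). \tag{2.1}
$$

*Proof.* In (1.1) take $x\ne y$ and $t=\frac12$, first with $v=\operatorname{mid}(x,y)$ and then with $v=x$. This gives $\frac c8\le2^{-p}\le\frac12-\frac c8$. Since $c\ge2$, it follows that $c=p=2$.

Now put $q=\operatorname{mid}(x,y')$. Two applications of (1.1), with $d(x,q)=\frac12d(x,y')$, give

$$
4d(\operatorname{mid}(x,y),q)^2\le2d(x,q)^2+2d(y,q)^2-d(x,y)^2\le d(y,y')^2 .
$$

By symmetry, $2d(q,\operatorname{mid}(x',y'))\le d(x,x')$. The triangle inequality gives (2.1). ∎

### 2.2. Convex functions and their resolvents

A function $f:X\to(-\infty,\infty]$ is *proper* if it is finite somewhere, and *convex* if it is convex along geodesics. As in [9], it is *uniformly convex* if there is a strictly increasing $\psi:[0,\infty)\to[0,\infty)$, called a modulus, such that

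$$
f(\operatorname{mid}(x,y))\le\tfrac12f(x)+\tfrac12f(y)-\psi(d(x,y))\qquad(x,y\in X). \tag{2.2}
$$

It is *midpoint convex* if (2.2) holds with $\psi=0$. By (1.1), each function $d(\cdot,v)^p$ is uniformly convex with modulus $cs^p/8$.

**Lemma 2.2.** *Let $f$ be lsc and midpoint convex, and let $f(z)<\infty$. Then there is $L>0$ such that $f(x)\ge f(z)-1-L\,d(x,z)$ for all $x\in X$.*

*Proof.* Choose $\rho>0$ such that $f>f(z)-1$ on the open ball $B(z,\rho)$. Given $x$, let $k\ge0$ be the least integer with $d(x,z)<2^k\rho$. Starting from $x$ and taking the midpoint with $z$ a total of $k$ times, we reach this ball. Hence $-1<2^{-k}(f(x)-f(z))$. Finally, $2^k\le1+2d(x,z)/\rho$. ∎

The next lemma is the only place where completeness is used.

**Lemma 2.3** (Midpoint argument). *Let $h_1\le h_2\le\cdots$ be lsc functions on $X$ that are uniformly convex with a common modulus $\psi$. Suppose that $r_k=\inf h_k$ tends to a finite limit $r$. Then $h=\sup_kh_k$ has a unique minimizer $w$, and $h(w)=r$. Moreover, every sequence with $h_k(w_k)\to r$ converges to $w$.*

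*Proof.* Sequences with $h_k(w_k)\to r$ exist; take any one. For large $k$ and all $l\ge k$, inequality (2.2) and $h_k\le h_l$ give

$$
\psi(d(w_k,w_l))\le\tfrac12h_k(w_k)+\tfrac12h_l(w_l)-r_k .
$$

The right side tends to $0$ as $k,l\to\infty$. Thus $\{w_k\}$ is Cauchy and has a limit $w$. For each $k$ we have $h_k(w)\le\liminf_lh_k(w_l)\le r$, so $h(w)\le r$. Since $h\ge r$ everywhere, $w$ minimizes $h$. It is the only minimizer because $h$ also satisfies (2.2). ∎

**Corollary 2.4.** *Let $f$ be proper and lsc.*

*(i) If $f$ is midpoint convex, then (1.2) defines a unique point, and*

$$
f(J^f_\mu x)\le f(v)+\frac{d(v,x)^p}{p\mu^{p-1}}\qquad(x,v\in X). \tag{2.3}
$$

*(ii) If $X$ is bounded and $f$ is uniformly convex, then $f$ has a unique minimizer, and every sequence with $f(w_n)\to\inf f$ converges to it.*

*Proof.* Apply Lemma 2.3 to a constant sequence of functions. For (i) use the function minimized in (1.2), and for (ii) use $f$. Both are uniformly convex. Both are bounded below by Lemma 2.2, the first because $p>1$ and the second because $X$ is bounded. Inequality (2.3) is immediate from (1.2). ∎

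We also need a case of a standard resolvent inequality [5, Lemma 3.2].

**Lemma 2.5.** *Let $p=c=2$, let $f\ge0$ be convex and lsc, and let $f(w)=0$. Then $y=J^f_\mu x$ satisfies*

$$
2\mu f(y)+d(x,y)^2\le d(x,w)^2-d(y,w)^2 .
$$

*Proof.* Denote the left side by $A$; it is finite. Comparing $y$ with $(1-t)y\oplus tw$ in (1.2), and using (1.1), we get

$$
A\le(1-t)A+t\,d(x,w)^2-t(1-t)\,d(y,w)^2 .
$$

Subtract $(1-t)A$, divide by $t$, and let $t\downarrow0$. ∎

## 3. STRONG CONVERGENCE ANALYSIS

Let $\{\mu_n\}$ be a sequence of positive numbers. In Subsections 3.1 and 3.2 the spaces have diameter at most $K<\infty$, and $f,g$ are proper, lsc and uniformly convex. By Corollary 2.4(ii), these functions have unique minimizers $a$ and $b$. Thus $(a,b)$ is the unique solution of (1.3).

### 3.1. Backward-backward algorithm

Here $Y=X$. Starting from $x_1\in X$, the BBA is

$$
y_n=J^g_{\mu_n}x_n,\qquad x_{n+1}=J^f_{\mu_n}y_n . \tag{3.1}
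$$

**Theorem 3.1.** *Let $X$ be a bounded complete $p$-uniformly convex space with at least two points. The following are equivalent.*

*(i) $\mu_n\to\infty$.*

*(ii) For all proper, lsc, uniformly convex $f,g$ on $X$ and all $x_1\in X$, the sequence $(x_n,y_n)$ in (3.1) converges to the solution of (1.3).*

*Proof.* By (2.3),

$$
f(x_{n+1})\le\inf f+\frac{K^p}{p\mu_n^{p-1}},\qquad g(y_n)\le\inf g+\frac{K^p}{p\mu_n^{p-1}} .
$$

So (i) implies (ii) by Corollary 2.4(ii).

Conversely, assume (ii) and suppose that $p\mu_n^{p-1}\le M$ for infinitely many $n$. Choose $a\ne b$, and take $f=d(\cdot,a)^p$ and $g=d(\cdot,b)^p$. For those $n$, the definition of $y_n$ gives

$$
d(y_n,x_n)^p\le M\,d(v,b)^p+d(v,x_n)^p\qquad(v\in X).
$$

Put $v=(1-t)b\oplus ta$ and use $(x_n,y_n)\to(a,b)$. After division by $d(a,b)^p$ we obtain

$$
1\le Mt^p+(1-t)^p\le Mt^p+1-t .
$$

This fails for small $t>0$, since $p>1$. ∎

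**Remark 3.2.** (a) Condition (1.4) does not imply $\mu_n\to\infty$: take $\mu_n=1$ for odd $n$ and $\mu_n=n$ for even $n$. Hence [9, Theorem 3.3] fails in every space covered by Theorem 3.1. In the proof given there, inequality [9, (3.8)] is obtained by exchanging $f$ and $g$, so it concerns a different iteration. With a fixed step size $\mu$ in a CAT(0) space, the BBA is in fact a method for the coupled function $f(x)+g(y)+d(x,y)^2/(2\mu)$; see Banert [6] and also [2].

(b) Two conclusions do hold under (1.4), which forces $\sup\mu_n=\infty$. If $\{\mu_n\}$ is nondecreasing, then $\mu_n\to\infty$ and the assertion of [9] is true. In general there are indices with $\mu_{n_k}\to\infty$, and the first part of the proof gives $(x_{n_k+1},y_{n_k})\to(a,b)$ along any such indices.

### 3.2. Alternating proximal algorithm

The APA takes a proximal step for $\Psi(\cdot,y_n)$ from $x_n$, and then one for $\Psi(x_{n+1},\cdot)$ from $y_n$. In each step the frozen summand of $\Psi$ is an additive constant. The algorithm is therefore

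$$
x_{n+1}=J^f_{\mu_n}x_n,\qquad y_{n+1}=J^g_{\mu_n}y_n . \tag{3.2}
$$

This form also gives the first step a meaning when $g(y_1)=\infty$.

**Theorem 3.3.** *Let $X,Y$ be bounded complete $p$-uniformly convex spaces, and let $f$ on $X$ and $g$ on $Y$ be proper, lsc and uniformly convex. If $\sup_n\mu_n=\infty$, in particular if (1.4) holds, then (3.2) converges to the solution of (1.3) from every starting point.*

*Proof.* Inequality (2.3), first with $v=x_n$ and then with $v=a$, gives

$$
f(x_{n+1})\le f(x_n),\qquad f(x_{n+1})\le\inf f+\frac{K^p}{p\mu_n^{p-1}} .
$$

Since $\{\mu_n\}$ is unbounded, $f(x_n)$ decreases to $\inf f$. Corollary 2.4(ii) gives $x_n\to a$. In the same way, $y_n\to b$. ∎

### 3.3. Halpern-type proximal point algorithm

Now $X$ may be unbounded and the functions need only be convex, but $c\ge2$. All assertions are trivial for a one-point space. By Lemma 2.1 we may therefore assume $p=c=2$ throughout this subsection.

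Fix $u,x_1\in X$ and $\{\alpha_n\}\subset[0,1)$. We consider iterations of the form

$$
x_{n+1}=\alpha_nu\oplus(1-\alpha_n)z_n , \tag{3.3}
$$

and for convergence we assume

$$
\alpha_n\to0,\qquad\sum_n\alpha_n=\infty . \tag{3.4}
$$

**Lemma 3.4.** *Let $F:X\to[0,\infty]$ be lsc and midpoint convex, and put*

$$
r_k=\inf_{z\in X}\big(d(u,z)^2+kF(z)\big),\qquad k\ge1 .
$$

*If $\{r_k\}$ is bounded, in particular if $F$ has a zero, then there is a unique zero $w$ of $F$ nearest to $u$, and $r_k\to d(u,w)^2$.*

*Proof.* Apply Lemma 2.3 to $h_k=d(u,\cdot)^2+kF$, with modulus $s^2/4$. The supremum of these functions equals $d(u,\cdot)^2$ on the zero set of $F$ and $\infty$ elsewhere. ∎

**Lemma 3.5.** *Let $F:X\to[0,\infty]$ be lsc and midpoint convex with a zero, and let $w$ be its zero nearest to $u$. Suppose that (3.3) and (3.4) hold and that, for some $\kappa>0$,*

$$
d(z_n,w)^2\le d(x_n,w)^2-\kappa F(z_n)\qquad(n\ge1). \tag{3.5}
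$$

*Then $x_n\to w$ and $z_n\to w$.*

*Proof.* Write $s_n=d(x_n,w)^2$ and $r=d(u,w)^2$. Given $\varepsilon>0$, use Lemma 3.4 to fix $k$ with $r-r_k<\varepsilon$. Choose $N$ such that $k\alpha_n\le\kappa$ and $r-(1-\alpha_n)r_k\le\varepsilon$ for all $n\ge N$. For these $n$, (1.1) and (3.5) give

$$
\begin{aligned}
s_{n+1}&\le\alpha_nr+(1-\alpha_n)\big[s_n-\kappa F(z_n)-\alpha_nd(u,z_n)^2\big]\\
&\le\alpha_nr+(1-\alpha_n)\big[s_n-\alpha_nr_k\big]\\
&\le(1-\alpha_n)s_n+\alpha_n\varepsilon .
\end{aligned}
$$

Hence $s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{i=N}^n(1-\alpha_i)$. The product tends to $0$ by (3.4), so $\limsup s_n\le\varepsilon$. Thus $x_n\to w$, and (3.5) gives $z_n\to w$. ∎

The first line of this estimate is the usual starting point (compare [9, (3.30)]), except that we retain the term $\kappa F(z_n)$. The closing iteration is the simplest case of Xu's lemma [21].

**Theorem 3.6.** *Let $X$ be a complete $p$-uniformly convex space with $c\ge2$, and let $f$ be proper, convex and lsc. Define $\{x_n\}$ by (3.3) with $z_n=J^f_{\mu_n}x_n$.*

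*(i) If $\mu_n\to\infty$, then $\{z_n\}$ is bounded if and only if $f$ has a minimizer.*

*(ii) Suppose that $f$ has a minimizer, (3.4) holds and $\inf_n\mu_n>0$ (as is the case when $\mu_n\to\infty$). Then $\{x_n\}$ and $\{z_n\}$ converge to the minimizer nearest to $u$.*

*Proof.* (i) Let $w$ be a minimizer. Lemma 2.5, applied to $f-f(w)$, gives $d(z_n,w)\le d(x_n,w)$. By (1.1) and induction, both distances are at most $\max\{d(u,w),d(x_1,w)\}$.

Conversely, let $\{z_n\}$ be bounded. Then $\{x_n\}$ is bounded, because $d(x_{n+1},u)\le d(z_n,u)$. By (2.3), $\limsup f(z_n)\le f(v)$ for every $v$. Thus $f(z_n)\to\inf f$, and this infimum is finite by Lemma 2.2. For $F=f-\inf f$ we obtain $r_k\le\sup_nd(u,z_n)^2$ for every $k$. By Lemma 3.4, $F$ has a zero.

(ii) Lemma 2.5 gives (3.5) with $F=f-\min f$ and $\kappa=2\inf_n\mu_n$. Apply Lemma 3.5. ∎

In [9] the result for a finite family is deduced by applying the one-function theorem to a composition of resolvents, although that theorem concerns a single resolvent. Lemma 3.5 applies to the composition directly, with a different choice of $F$.

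**Theorem 3.7.** *Let $X$ be a complete $p$-uniformly convex space with $c\ge2$. Let $f_1,\dots,f_m$ be proper, convex and lsc, with $\Gamma=\bigcap_j\operatorname{argmin}f_j\ne\emptyset$. Define $\{x_n\}$ by (3.3) with*

$$
z_n=J^{f_1}_{\mu_n}\circ\cdots\circ J^{f_m}_{\mu_n}x_n .
$$

*If (3.4) holds and $\inf_n\mu_n>0$, then $\{x_n\}$ and $\{z_n\}$ converge to the point of $\Gamma$ nearest to $u$.*

*Proof.* Subtracting constants, assume that $\min f_j=0$ for all $j$. Let $F$ be the largest of the Moreau envelopes:

$$
F(z)=\max_{1\le j\le m}\ \inf_{y\in X}\big(f_j(y)+d(y,z)^2\big).
$$

Whenever $f_j(y)<\infty$, the function $z\mapsto(f_j(y)+d(y,z)^2)^{1/2}$ is $1$-Lipschitz. Hence so is $\sqrt F$, and $F$ is continuous. By (2.1), $f_j(y)+d(y,z)^2$ is midpoint convex jointly in $(y,z)$, so $F$ is midpoint convex. Also, $F(z)=0$ means that for each $j$ there are points $v_i\to z$ with $f_j(v_i)\to0$. By lower semicontinuity, the zero set of $F$ is $\Gamma$.

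Let $w\in\Gamma$ and $\kappa=\min\{2\inf_n\mu_n,\,1/m\}$. Fix $n$, and put $y_{m+1}=x_n$ and $y_i=J^{f_i}_{\mu_n}y_{i+1}$ for $i=m,\dots,1$, so that $y_1=z_n$. Summing Lemma 2.5 over these $m$ steps gives, for every $j$,

$$
d(x_n,w)^2-d(z_n,w)^2\ge\sum_{i=1}^m\big(2\mu_nf_i(y_i)+d(y_i,y_{i+1})^2\big)\ge\kappa\big(f_j(y_j)+d(y_j,z_n)^2\big).
$$

The second inequality uses $d(y_j,y_1)^2\le m\sum_id(y_i,y_{i+1})^2$. The maximum over $j$ of the right side is at least $\kappa F(z_n)$. Thus (3.5) holds, and Lemma 3.5 completes the proof. ∎

## 4. NUMERICAL EXAMPLE

Let $X=Y=[0,1]$, so that $p=c=2$, and take

$$
f(x)=\tfrac12x^2,\qquad g(y)=\tfrac12(1-y)^2,\qquad
\mu_n=\begin{cases}1,&n\text{ odd},\\ n,&n\text{ even}.\end{cases}
$$

Both functions are uniformly convex with modulus $s^2/8$, and the solution of (1.3) is $(0,1)$. Condition (1.4) holds because $\sum_{i\le n}\mu_i\ge(n^2-1)/4$. So all hypotheses of [9, Theorem 3.3] and of [9, Corollary 3.5] are satisfied.

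The BBA becomes

$$
y_n=\frac{x_n+\mu_n}{1+\mu_n},\qquad x_{n+1}=\frac{y_n}{1+\mu_n}.
$$

For odd $n$ we have $y_n-x_n=(1-x_n)/2\le\frac12$ and $x_{n+1}=(1+x_n)/4\ge\frac14$. Therefore $y_n-x_n\le\frac34$ for every $n$ and every starting point. The solution $(0,1)$ is not even a cluster point of $(x_n,y_n)$, so both statements fail.

With the same data, the APA converges to $(0,1)$ by Theorem 3.3. Table 1 shows the first iterates.

**Table 1.** The pairs $(x_n,y_n)$ for $x_1=1$, with $y_1=0$ in the APA.

| $n$ | BBA (3.1) | APA (3.2) |
|---|---|---|
| 1 | (1.0000, 1.0000) | (1.0000, 0.0000) |
| 2 | (0.5000, 0.8333) | (0.5000, 0.5000) |
| 3 | (0.2778, 0.6389) | (0.1667, 0.8333) |
| 4 | (0.3194, 0.8639) | (0.0833, 0.9167) |
| 5 | (0.1728, 0.5864) | (0.0167, 0.9833) |
| 6 | (0.2932, 0.8990) | (0.0083, 0.9917) |
| 7 | (0.1284, 0.5642) | (0.0012, 0.9988) |
| 8 | (0.2821, 0.9202) | (0.0006, 0.9994) |
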